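\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Fact}{Fact}
\newenvironment{proof}{\noindent\textbf{Proof }}{\hfill$\Box$\medskip}

\newcommand\pr{\mathbf{Pr}}
\newcommand\av{\mathbf{E}}
\newcommand\tr{\operatorname{tr}}
\newcommand\rcorr{\mathsf{RCorr}}
\newcommand\qcorr{\mathsf{QCorr}}
\newcommand\ket[1]{|#1\rangle}
\newcommand\bra[1]{\langle #1|}

\begin{document}
\title{\bf Unentangled Seeds for Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Zhang's untrusted model, a mediator generates a correlated equilibrium of a two-player game by distributing a small seed, which the players may process in any way they like. The large quantum advantages known in this model come from entanglement. We ask:
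\begin{quote}
\emph{How many classical bits is an unentangled quantum seed worth to selfish players?}
\end{quote}
For obedient players, such a seed is worth at most four bits per qubit. For selfish players we obtain the following tight bounds, in games of complete information with at most $2^n$ strategies per player. Sizes are counted per player.
\begin{enumerate}
\item \emph{Exact generation.} A separable seed of one qubit generates an equilibrium of a coordination game that needs $n$ classical bits, the maximum possible. More generally, every fixed state is worth $O(1)$, $n/2\pm O(1)$ or $n-O(1)$ bits in the worst case, according as it has quantum discord on no side, one side or both sides. For states of full rank the lower bound also holds for payoffs: the state sustains payoffs near 1, while every exact equilibrium with a smaller classical seed has payoffs near 0.
\item \emph{Approximate generation.} Allow a small constant error, and let $q\le\log_2 n$ be sufficiently large. In the worst case, replacing a $q$-qubit seed takes $\Theta(2^q)$ bits if the distribution is to be preserved, and $\Theta(\min\{2^q,\log n\})$ bits if only the payoffs are. Separable seeds attain both bounds.
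\end{enumerate}
\end{abstract}

\section{Introduction}
\subsection{Correlated equilibria and their seeds}
A correlated equilibrium \cite{Aum74} is a distribution $p$ of private recommendations that each player of a game $G$ prefers to follow. The mediator need not send the recommendations in full. It can send a short correlated \emph{seed}, from which each player computes a strategy locally.

Zhang \cite{Zha12} introduced the size of the smallest seed as a complexity measure, in two versions. In the \emph{trusted} model the local operations are carried out faithfully, and the classical and quantum costs are written $\rcorr(p)$ and $\qcorr(p)$. In the \emph{untrusted} model the players control the local operations, and neither may profit from changing hers. The costs are then written $\rcorr(p,G)$ and $\qcorr(p,G)$. If each player has at most $2^n$ strategies, all four are at most $n$.

An untrusted seed has two jobs. It must carry enough correlation to produce $p$, and it must not tell a player anything that would make her deviate. Consider two people who each choose one of $N$ meeting points on a circular road and wish to end up close together. A mediator can correlate them weakly by announcing one of four compass directions and asking each to pick a random point biased towards it. Selfish players will ignore the request and both go straight to the announced direction. The seed does the first job and fails at the second.

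\subsection{Quantum seeds}
The trusted model is described by two matrix ranks. The cost $\rcorr(p)$ is the logarithm of the nonnegative rank of $p$ \cite{Zha12}, and $\qcorr(p)$ is the logarithm of its positive semidefinite rank \cite{JSWZ13}, both rounded up. Zhang showed that one EPR pair can replace $\log_2 n$ bits, and conjectured that it can replace $n$ bits. Shitov \cite{Shi19} raised the lower bound to $n/2$. With constant error, Ambainis et al.\ \cite{AST+03} proved a separation of $O(\log n)$ qubits against $\Omega(\sqrt n)$ bits.

As far as we know, all earlier separations in the untrusted model come from trusted ones through the inequality $\rcorr(p,G)\ge\rcorr(p)$. They concern only the first job of the seed, and so they depend on entanglement. Indeed, a separable seed of $q$ qubits per player can only produce distributions with $\rcorr(p)\le 4q$. They are also sensitive to noise, since any fixed state of full rank can only produce distributions with $\rcorr(p)=O(1)$. Both statements are recalled in Fact~\ref{fact:trusted}.

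\subsection{Our results}
\subsubsection{Model}
We use the untrusted model of \cite{Zha12} unchanged. There are two players, Alice and Bob, with no private inputs and no communication. A \emph{protocol} consists of a seed and a local operation for each player that outputs a strategy. It is an \emph{$\epsilon$-equilibrium} if no player gains more than $\epsilon$ by changing her operation, and an \emph{equilibrium} if this holds with $\epsilon=0$. The \emph{size} of a seed is the average of the numbers of bits or qubits given to the two players. Private randomness is free. A game is \emph{normalized} if its payoffs lie in $[0,1]$.

\subsubsection{Question}
A quantum system can be measured in many ways, of which a player gets to use only one. This suggests that it may be good at the second job of a seed even when it is useless for the first.
\begin{quote}
\emph{Central Question: Which quantum seeds are expensive to replace by classical ones when the players are selfish, and how expensive can they be? In particular, is entanglement needed?}
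\end{quote}
We answer this first for exact and then for approximate replacement.

\subsubsection{Quantum advantage 1: Exact generation}
The meeting game above already gives the largest separation that the model allows.

\begin{Thm}\label{thm:circle}
For every $n\ge2$ there is a $2^n\times2^n$ game $G$ with identical payoffs for the two players, and a correlated equilibrium $p$, such that
\[
\qcorr(p,G)=1,\qquad \rcorr(p)\le2,\qquad \rcorr(p,G)=n .
\]
The quantum seed can be chosen independent of $n$, separable, and arbitrarily close to the maximally mixed state.
\end{Thm}

This is the untrusted form of the ``1 versus $n$'' separation sought in \cite{Zha12}. It has no bearing on the conjecture for the trusted model.

Next we determine the worth of every seed. A bipartite state $\sigma$ is \emph{classical on Alice's side} if $\sigma=\sum_k\ket k\bra k\otimes\omega_k$ for some orthonormal basis $\{\ket k\}$ of her space. Otherwise it has \emph{discord} on her side \cite{OZ01,HV01}. The same terms apply to Bob. Let $\kappa(\sigma)\in\{0,1,2\}$ be the number of sides with discord. Let $C_\sigma(n)$ be the maximum of $\rcorr(p,G)$, over all games $G$ with at most $2^n$ strategies per player and all outputs $p$ of equilibrium protocols for $G$ with seed $\sigma$.

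\begin{Thm}\label{thm:all}
Let $\sigma$ have local dimensions at most $d$, and put $\kappa=\kappa(\sigma)$.
\begin{enumerate}
\item For every $n\ge1$,
\begin{equation}\label{eq:tri}
\frac\kappa2\,(n-6\log_2d-5)\ \le\ C_\sigma(n)\ \le\ \frac\kappa2\,n+\lceil\log_2d\rceil .
\end{equation}
\item Suppose that $\sigma$ has full rank. For every $n\ge1$ and $\eta\in(0,1)$ there is a normalized game, with at most $2^n$ strategies per player, in which an equilibrium protocol with seed $\sigma$ pays both players at least $1-\eta$, whereas every classical equilibrium protocol whose seed size is below the left side of \eqref{eq:tri} pays both at most $\eta$.
\end{enumerate}
\end{Thm}

Thus the growth rate is $0$, $1/2$ or $1$, and it is determined by discord alone. The difficulty in the proof is that a general state has no symmetry. We need a decision problem whose optimal measurement has very many essentially different outcomes, although an optimal measurement with $d^2$ outcomes always exists. We offer the player a Gaussian continuum of strategies, and price them so that she is willing to use them all. We then show that if this measurement produces only finitely many posterior beliefs, the state is classical on her side.

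\subsubsection{Quantum advantage 2: Approximate generation}
The lower bounds above use very small incentives. To see what remains when small gains are ignored, we use two notions of replacement.

\begin{Def}
Consider an equilibrium protocol with output $p$ in a normalized game. A classical $\epsilon$-equilibrium protocol \emph{$\epsilon$-simulates} it if its output is within total variation distance $\epsilon$ of $p$. It \emph{$\epsilon$-matches} it if it pays each player at least her payoff under $p$ minus $\epsilon$.
\end{Def}

\begin{Thm}\label{thm:approx}
There is an absolute constant $q_0$ such that the following holds for every fixed $\epsilon\in(0,1/200]$ and all integers $q,n$ with $q_0\le q\le\log_2n$. Consider normalized games with at most $2^n$ strategies per player, and equilibrium protocols with at most $q$ qubits per player. In the worst case, the smallest classical seed has size
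\begin{enumerate}
\item $\Theta(2^q)$ for $\epsilon$-simulation, and
\item $\Theta(\min\{2^q,\log n\})$ for $\epsilon$-matching.
\end{enumerate}
Both lower bounds are attained by separable seeds.
\end{Thm}

Taking $q=\lfloor\log_2n\rfloor$ in the first part separates $\log_2 n$ unentangled qubits from $\Omega(n)$ bits at constant error. The upper bounds apply to all seeds, so entanglement improves these worst cases by at most a constant factor. The payoff gap in the second part can be made arbitrarily close to 1 by taking the constant $\epsilon$ small enough (Theorem~\ref{thm:lb}).

\subsection{More related work}
The closest work is that of Wang, Scarpa and Winter \cite{WSW26}. They construct \emph{Bayesian} games in which separable advice gives higher equilibrium welfare than classical advice of any size. There too the classical advice fails because it reveals too much. Private types are essential to their result: without types, every quantum equilibrium induces a classical correlated equilibrium \cite{Zha12}, and an advantage can only lie in the resources used.

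In the trusted model, Guha et al.\ \cite{GAR+21} showed that some separable two-qubit states generate correlations that one bit per player cannot, and that discord is necessary for this. By Fact~\ref{fact:trusted} that advantage is bounded. Sun et al.\ \cite{SWSW24} study the loss of the trusted advantage under noise. Wei and Zhang characterized quantum correlated equilibria \cite{WZ11}. They also showed that a different advantage, that of a quantum player over a classical opponent, can occur without discord \cite{WZ15}. Deckelbaum \cite{Dec11} studied equilibria whose seed must be pure.

Several of our tools have precedents. Adding strategies only to destroy unwanted equilibria goes back at least to Gilboa and Zemel \cite{GZ89}. Side games that force a player to randomize appear in \cite{Alt94} and \cite{WSW26}. The states in Section~\ref{sec:lb} are those of the Hidden Matching problem \cite{BJK08}, with preparation and measurement exchanged. Lemma~\ref{lem:sample} is a weighted form of the sampling method of \cite{Alt94,LMM03}.

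\subsection*{Organization}
Section~\ref{sec:pre} fixes notation and collects standard facts. Section~\ref{sec:exact} proves Theorems~\ref{thm:circle} and~\ref{thm:all}, and Section~\ref{sec:approx} proves Theorem~\ref{thm:approx}. Section~\ref{sec:open} lists open problems.

\section{Preliminaries, model, and notation}\label{sec:pre}
A game has finite strategy sets $S_1,S_2$ and payoff functions $u_1,u_2$ on $S_1\times S_2$. We write $u_i(p)$ for the expected payoff under a distribution $p$. Adding to a player's payoff a function of her opponent's strategy alone does not change the gain of any deviation. All Hilbert spaces have finite dimension, and $A\preceq B$ means that $B-A$ is positive semidefinite.

\subsection{Classical protocols}
A classical seed is a pair of random variables $(a,b)$, taking $D_A$ and $D_B$ values with positive probability. Its size is $(\lceil\log_2D_A\rceil+\lceil\log_2D_B\rceil)/2$. Alice computes her strategy from $a$ and private coins, and Bob computes his from $b$ and private coins. Given $a$, the two strategies are independent. We call the law $\nu_a$ of Bob's strategy given $a$ Alice's \emph{belief}. Since she can change her behavior at each value of $a$ separately, we have the following.

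\begin{Fact}\label{fact:br}
In a classical equilibrium protocol, every strategy that Alice plays with positive probability on $a$ is a best response to $\nu_a$. The same holds for Bob.
\end{Fact}

\subsection{Quantum protocols}
A quantum seed is a bipartite state $\sigma$, with marginals $\sigma_A,\sigma_B$. Its size is given by the same formula in terms of the local dimensions. The local operations are POVMs $\{E_x\}_{x\in S_1}$ and $\{F_y\}_{y\in S_2}$, and the output is $p(x,y)=\tr(\sigma(E_x\otimes F_y))$. The quantities $\rcorr(p,G)$ and $\qcorr(p,G)$ are the least seed sizes of classical and quantum equilibrium protocols with output $p$. Dropping the equilibrium condition gives $\rcorr(p)$ and $\qcorr(p)$. The output of an equilibrium protocol is a correlated equilibrium, because relabeling the outcome is a possible deviation.

Define
\[
\sigma_y=\tr_B(\sigma(I\otimes F_y)),\qquad M_x=\sum_yu_1(x,y)\,\sigma_y .
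\]
We call $M_x$ the \emph{payoff operator} of $x$. A POVM $\{E'_x\}$ earns Alice $\sum_x\tr(E'_xM_x)$. This gives the easy half of the usual optimality condition for measurements \cite{Hol73,YKL75}.

\begin{Fact}\label{fact:dual}
If a Hermitian matrix $Y$ satisfies $M_x\preceq Y$ and $\tr(E_x(Y-M_x))=0$ for all $x\in S_1$, then Alice cannot gain by deviating.
\end{Fact}
Indeed, every POVM earns at most $\tr Y$, and $\{E_x\}$ earns exactly this. The next fact is used only for comparison.

\begin{Fact}\label{fact:trusted}
Let $p$ be the output of a protocol whose seed $\sigma$ has local dimensions at most $d$. If $\sigma$ is separable, then $\rcorr(p)\le\lceil4\log_2d\rceil$. If $\sigma$ has full rank, then $\rcorr(p)$ is bounded in terms of $\sigma$ alone.
\end{Fact}
\begin{proof}
By Carath\'eodory's theorem, a separable state is a mixture of at most $d^4$ product states, and the players can share the index. If $\sigma$ has full rank, then Bob's possible normalized states, conditioned on a measurement outcome of Alice, form a compact set of positive definite density matrices. This set lies in the convex hull of finitely many density matrices $\omega_1,\dots,\omega_r$. Each row of $p$ is then a nonnegative combination of the $r$ vectors $(\tr(\omega_kF_y))_y$, so $p$ has nonnegative rank at most $r$.
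\end{proof}

\section{Separations in exact generation}\label{sec:exact}
\subsection{A two-qubit seed: the meeting game}
We begin with Theorem~\ref{thm:circle}. Let $N=2^n\ge4$, and for $x\in\mathbb Z_N$ let $w_x=(\cos\frac{2\pi x}N,\sin\frac{2\pi x}N)$. Then $\sum_xw_x=0$ and $\sum_xw_xw_x^T=\frac N2I$. Fix $0<\lambda\le1/2$ and define
\[
u_1(x,y)=u_2(x,y)=\frac{1+w_x\cdot w_y}2,\qquad p(x,y)=\frac{1+\lambda\,w_x\cdot w_y}{N^2}.
\]

\emph{The trusted classical protocol.} The players share a uniform $v\in\{(\pm1,0),(0,\pm1)\}$. Each independently outputs $x$ with probability $(1+\sqrt{2\lambda}\,v\cdot w_x)/N$. The joint law is $p$, so $\rcorr(p)\le2$.

\medskip
\emph{The quantum protocol.} Let $\tau=(X,Z)$ be a pair of Pauli matrices, and put
\[
\sigma=\tfrac14(I+\lambda X\otimes X+\lambda Z\otimes Z),\qquad E_x=F_x=\tfrac1N(I+w_x\cdot\tau).
\]
The state $\sigma$ is the average of $\frac14(I+2\lambda X\otimes X)$ and $\frac14(I+2\lambda Z\otimes Z)$. These are states diagonal in product bases, so $\sigma$ is separable. It tends to $I/4$ as $\lambda\to0$. We have $\sigma_y=\frac1{2N}(I+\lambda\,w_y\cdot\tau)$. Hence the output is $p$, and $M_x=\frac14(I+\frac\lambda2w_x\cdot\tau)$. With $Y=\frac14(1+\frac\lambda2)I$ we get
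\[
Y-M_x=\tfrac\lambda8(I-w_x\cdot\tau)\succeq0,\qquad E_x(Y-M_x)=0 .
\]
By Fact~\ref{fact:dual} and symmetry, the protocol is an equilibrium. Since $p$ is not a product distribution, $\qcorr(p,G)=1$.

\medskip
\emph{The classical lower bound.} Take a classical equilibrium protocol with output $p$, and let $m_a=\av[w_y\mid a]$. The best responses to $\nu_a$ are the maximizers of $w_x\cdot m_a$. If $m_a\ne0$ there are at most two of them. If $m_a$ is a positive multiple of $w_x$, then $x$ is the only one. Let each $a$ with $m_a\ne0$ divide one unit of charge equally among its best responses.

Since $x$ and $y$ are independent given $a$, every $x$ satisfies
\[
\sum_a\pr[a\mid x]\,m_a=\av[w_y\mid x]=\tfrac\lambda2w_x .
\]
So the sum has a nonzero term. If it has exactly one, the corresponding $m_a$ is a positive multiple of $w_x$, and $x$ receives a full unit from $a$. If it has two or more, then by Fact~\ref{fact:br} each gives $x$ at least half a unit. Every $x$ thus receives at least one unit, and $D_A\ge N$. Likewise $D_B\ge N$. Sending the recommendations themselves takes $n$ bits, so $\rcorr(p,G)=n$. This proves Theorem~\ref{thm:circle}.

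\subsection{Optimal measurements with many posteriors}
In the example, many payoff operators touch a single upper bound $Y$, and the directions of contact form a POVM. The next lemma produces such a configuration from any noncommuting family. One should read $\theta$ as a strategy, $c(\theta)$ as its price, and $\ell_i$ as the posterior after outcome $i$.

\begin{Lem}\label{lem:meas}
Let $W$ be a real vector space of $d\times d$ Hermitian matrices that contains a positive definite $\rho$ of trace 1, and let $K\ge1$ be an integer. There are a Hermitian matrix $Y$, a convex function $c:W\to\mathbb R$, points $\theta_1,\dots,\theta_m\in W$ with $m\le3d^4K$, and a POVM $\{E_1,\dots,E_m\}$ with nonzero elements, such that:
\begin{enumerate}
\item[(a)] $\theta-c(\theta)\rho\preceq Y$ for all $\theta\in W$, and $\tr\big(E_i(Y-\theta_i+c(\theta_i)\rho)\big)=0$ for all $i$;
\item[(b)] $c$ is differentiable at $\theta_i$, with derivative $\ell_i(w)=\tr(E_iw)/\tr(E_i\rho)$;
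\item[(c)] if $w\in W$ and $\ell_i(w)=0$ for all $i$, then $w=0$;
\item[(d)] if $W$ contains two matrices that do not commute, then at least $K$ of the $\ell_i$ are distinct.
\end{enumerate}
\end{Lem}
\begin{proof}
\emph{Step 1: a continuous measurement.} For a Hermitian matrix $H$ let
\[
h(H)=\max\{\tr(EH):E\succeq0,\ \tr(E\rho)=1\}=\min\{t:H\preceq t\rho\}.
\]
Both expressions equal the largest eigenvalue of $\rho^{-1/2}H\rho^{-1/2}$. The function $h$ is convex and Lipschitz, and its subdifferential $\partial h(H)$ is the set of maximizers $E$. Let $\theta$ be a standard Gaussian vector in $W$, and define on all Hermitian matrices the convex function
\[
f(Y)=\tr Y+\av\,h(\theta-Y).
\]
It is invariant under $Y\mapsto Y+t\rho$, so it suffices to minimize it over traceless $Y$. There, Jensen's inequality gives $f(Y)\ge h(-Y)$. The right side is positively homogeneous, and it is positive for traceless $Y\ne0$. Hence $f$ attains its minimum. Fix a minimizer $Y$ and put $c(\theta)=h(\theta-Y)$, so that $\theta-c(\theta)\rho\preceq Y$ on $W$.

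We use the standard rule for subdifferentiating an expectation \cite{RW82}: for a convex Lipschitz $h$ and an integrable $\theta$, the subgradients of $H\mapsto\av\,h(\theta+H)$ are the expectations of measurable selections from $\partial h(\theta+H)$. As $0\in\partial f(Y)$, there is a measurable family $E(\theta)\in\partial h(\theta-Y)$, defined almost everywhere, with
\begin{equation}\label{eq:povm}
\av\,E(\theta)=I,\qquad E(\theta)\succeq0,\qquad \tr(E(\theta)\rho)=1,\qquad \tr(E(\theta)(\theta-Y))=c(\theta).
\end{equation}
Define $\ell_\theta\in W^*$ by $\ell_\theta(w)=\tr(E(\theta)w)$. The definition of $h$ gives
\begin{equation}\label{eq:subgrad}
c(\theta+w)\ge c(\theta)+\ell_\theta(w)\qquad\text{for all }w\in W.
\end{equation}
A convex function is differentiable almost everywhere. So there is a set $\Omega\subseteq W$ of full measure on which $E(\theta)$ is defined and $c$ has derivative $\ell_\theta$.

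\medskip
\emph{Step 2: the posteriors span $W^*$.} Suppose that $\ell_\theta(w)=0$ almost surely. By \eqref{eq:subgrad} and continuity, $c(\theta+tw)\ge c(\theta)$ for all $\theta\in W$ and $t\in\mathbb R$. So $c$ is constant along $w$, and $tw\preceq Y+c(0)\rho$ for every real $t$. This forces $w=0$. In other words, the form $\av[\ell_\theta\otimes\ell_\theta]$ is positive definite on $W$.

\medskip
\emph{Step 3: finitely many posteriors force commutativity.} Suppose that $\ell_\theta$ almost surely takes one of finitely many distinct values $\ell^1,\dots,\ell^r$, on sets $\Omega_1,\dots,\Omega_r\subseteq\Omega$ of positive measure. Let $\theta,\theta'\in\Omega_k$. Applying \eqref{eq:subgrad} at both points gives $c(\theta')-c(\theta)=\ell^k(\theta'-\theta)$. Together with \eqref{eq:povm}, this yields
\[
\tr\big((Y-\theta'+c(\theta')\rho)\,E(\theta)\big)=0 .
\]
Both factors are positive semidefinite, so their product is zero. Subtracting the same identity with $\theta'=\theta$, we obtain
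\[
wE(\theta)=\ell^k(w)\,\rho E(\theta)\qquad\text{for }w=\theta'-\theta .
\]
For fixed $\theta$ these differences span $W$, because $\Omega_k$ has positive measure. So the identity holds for all $w\in W$. Put $P_k=\av[1_{\Omega_k}E(\theta)]$. Then
\[
\sum_kP_k=I,\qquad wP_k=\ell^k(w)\,\rho P_k\quad\text{for all }w\in W .
\]
This and its adjoint give $\ell^j(w)P_j\rho P_k=P_jwP_k=\ell^k(w)P_j\rho P_k$. Hence $P_j\rho P_k=0$ for $j\ne k$. Summing over $j$ gives $\rho P_k=P_k\rho P_k$, which is Hermitian, so $P_k$ commutes with $\rho$. As $\rho$ is invertible, it follows that $P_jP_k=0$ for $j\ne k$. Every $w\in W$ equals $\rho\sum_k\ell^k(w)P_k$, and so all elements of $W$ commute.

\medskip
\emph{Step 4: a finite measurement.} If $W$ is not commutative, then by Step 3 the law of $\ell_\theta$ has infinite support. Partition $W^*$ into $K$ Borel sets of positive probability, and pull these back to $K$ cells of $\Omega$. If $W$ is commutative, use $\Omega$ as the only cell.

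The bounded vector $(E(\theta),\ell_\theta\otimes\ell_\theta)$ lies in a real space of dimension at most $d^2+d^4$. In finite dimension, the mean of a random vector lies in the convex hull of its values. By Carath\'eodory's theorem, the conditional mean on each cell is therefore a convex combination of at most $d^4+d^2+1\le3d^4$ values taken on that cell. This gives $m\le3d^4K$ points $\theta_i\in\Omega$, at least one in each cell, and weights $\alpha_i>0$ with
\[
\sum_i\alpha_iE(\theta_i)=I,\qquad\sum_i\alpha_i\,\ell_{\theta_i}\otimes\ell_{\theta_i}=\av[\ell_\theta\otimes\ell_\theta].
\]
Set $E_i=\alpha_iE(\theta_i)$, so that $\ell_i=\ell_{\theta_i}$. Parts (a) and (b) follow from Step 1, part (c) from Step 2, and part (d) from the choice of cells.
\end{proof}

\subsection{General seeds}
We now prove Theorem~\ref{thm:all}. Restricting to the supports of the marginals changes neither $\kappa$ nor $C_\sigma$. So we assume that $\sigma_A$ and $\sigma_B$ are positive definite.

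\subsubsection{The upper bound}
Given an equilibrium protocol, let the mediator measure the seed and send the outcomes. If $\sigma$ is classical on Alice's side, the mediator measures that side in the basis $\{\ket k\}$, and Alice plays $x$ with probability $\bra kE_x\ket k$. Otherwise the mediator measures $\{E_x\}$, and Alice plays the outcome. Bob's side is treated in the same way.

Dephasing a classical side leaves $\sigma$ unchanged. So the output is the same as before, and every deviation in the new protocol has the same effect as some deviation in the old one. Each side takes at most $\lceil\log_2d\rceil$ bits if it is classical, and at most $n$ bits otherwise.

\subsubsection{Construction of the game}
If $2^n<12d^6$, the left side of \eqref{eq:tri} is at most zero, and the game with all payoffs 1 proves the remaining claims. Otherwise let $K=\lfloor2^n/(12d^6)\rfloor$, so that $\log_2K\ge n-6\log_2d-5$. Define
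\[
W_A=\{\tr_B(\sigma(I\otimes F)):F\text{ Hermitian}\},
\]
and define $W_B$ symmetrically. Expand $\sigma=\sum_kA_k\otimes B_k$ in an orthonormal basis $\{B_k\}$ of Hermitian matrices. Then $W_A$ is the span of the $A_k$. Hence $\sigma$ is classical on Alice's side if and only if $W_A$ is commutative, a criterion from \cite{DVB10}.

Apply Lemma~\ref{lem:meas} to $(W_A,\sigma_A)$ to obtain $Y$, $c$, $\theta_i$ and $\{E_i\}_{i\in[m]}$. Apply it to $(W_B,\sigma_B)$ to obtain the corresponding data for Bob, with POVM $\{F_j\}_{j\in[m']}$. We call the outcomes $i\in[m]$ and $j\in[m']$ the \emph{regular} strategies. In the quantum protocol the players measure these POVMs and play the outcomes. Let $p$ be the output. Every regular strategy has positive probability under $p$.

The matrices $\sigma_j=\tr_B(\sigma(I\otimes F_j))$ span $W_A$. To see this, let a Hermitian $E$ be orthogonal to all of them. Then $w=\tr_A(\sigma(E\otimes I))\in W_B$ satisfies $\tr(F_jw)=0$ for all $j$. By part (c) we have $w=0$, so $E$ is orthogonal to $W_A$.

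We describe Alice's strategies and payoffs; Bob's are symmetric. The strategy sets will depend only on $m$, $m'$ and the dimensions of $W_A$ and $W_B$, so the two descriptions are not circular. We specify a strategy of Alice by its payoff vector in $\mathbb R^{S_2}$. Choose a linear map $L:W_A\to\mathbb R^{S_2}$, vanishing on the non-regular coordinates, with $\sum_jL(w)_j\sigma_j=w$. For $\theta\in W_A$ put
\[
r(\theta)=L(\theta)-c(\theta)\mathbf 1 ,
\]
where $\mathbf 1$ is the all-one vector. Fix a basis $\{b_k\}$ of $W_A$ and parameters $\delta,t>0$. Alice has three kinds of strategies.
\begin{enumerate}
\item \textbf{Regular strategies}: the vectors $r(\theta_i)$, for $i\in[m]$.
\item \textbf{Probes}: the vectors $r(\theta_i\pm\delta b_k)$, for all $i$, all $k$ and both signs.
\item \textbf{Audits}: the vectors $r(\theta_1)+t\,(L(\sigma_j)-e_j)$, for $j\in[m']$, where $e_j$ is the indicator vector of $j$.
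\end{enumerate}
There are at most $m(1+2d^2)+m'\le12d^6K\le2^n$ strategies in all.

The payoff operator of $r(\theta)$ is $\theta-c(\theta)\sigma_A$, and that of $L(\sigma_j)-e_j$ is zero. By part (a) and Fact~\ref{fact:dual}, the quantum protocol is an equilibrium for all $\delta$ and $t$.

\subsubsection{The lower bounds}
For a distribution $\nu$ on $S_2$, define $\ell_\nu\in W_A^*$ by $\ell_\nu(w)=\langle\nu,L(w)\rangle$. Against $\nu$, the vector $r(\theta)$ earns $\ell_\nu(\theta)-c(\theta)$. If the regular strategy $i$ is a best response to $\nu$, then comparison with its probes shows that $\ell_\nu$ lies in the box
\[
U_i=\Big\{\ell\in W_A^*:\ \frac{c(\theta_i)-c(\theta_i-\delta b_k)}\delta\le\ell(b_k)\le\frac{c(\theta_i+\delta b_k)-c(\theta_i)}\delta\ \text{ for all }k\Big\}.
\]
By part (b), $U_i$ shrinks to the point $\ell_i$ as $\delta\to0$. Take $\delta$ so small that $U_i\cap U_{i'}=\emptyset$ whenever $\ell_i\ne\ell_{i'}$, and do the same for Bob.

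Consider a classical equilibrium protocol in which every regular strategy has positive probability. By Fact~\ref{fact:br}, each $U_i$ contains $\ell_{\nu_a}$ for some seed value $a$. If $\sigma$ has discord on Alice's side, part (d) gives $K$ disjoint boxes, and so $D_A\ge K$. The same holds for Bob. Therefore
\begin{equation}\label{eq:big}
\text{every regular strategy is played}\quad\Longrightarrow\quad\text{seed size}\ \ge\ \tfrac\kappa2\log_2K .
\end{equation}
This applies to every classical equilibrium protocol with output $p$, which proves the first part of Theorem~\ref{thm:all}.

Now let $\sigma$ have full rank. Then $\ell_i(\sigma_j)=p(j\mid i)>0$ for all regular $i$ and $j$. Let $2\gamma$ be the least of these numbers. Decrease $\delta$ so that $\ell(\sigma_j)\ge\gamma$ for all $j$ and all $\ell\in\bigcup_iU_i$. Then choose $t$ with
\[
t\gamma>\max_i\|r(\theta_i)-r(\theta_1)\|_\infty .
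\]
Choose Bob's parameters in the same way. Suppose that a regular $i$ is a best response to $\nu$. The audit $j$ earns $\langle\nu,r(\theta_1)\rangle+t(\ell_\nu(\sigma_j)-\nu(j))$. If $\nu(j)=0$, this is strictly more than $i$ earns. Hence $\nu(j)>0$ for every regular $j$.

Consequently, if one player ever uses a regular strategy in a classical equilibrium protocol, then the other uses all regular strategies, and then so does the first. By \eqref{eq:big}, an equilibrium protocol with a seed smaller than $\frac\kappa2\log_2K$ uses no regular strategy at all.

Finally, map each player's payoffs into $[0,\eta]$ by an increasing affine function, and add $1-\eta$ whenever her opponent's strategy is regular. This leaves the equilibrium protocols unchanged. The quantum protocol now pays at least $1-\eta$, and the small classical ones pay at most $\eta$. This completes the proof of Theorem~\ref{thm:all}.

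\paragraph{Remark} The second part needs some assumption on $\sigma$. Suppose that the seed contains a fair coin visible to both players, and is a product state when the coin shows heads. Then the play on heads is a Nash equilibrium. It needs no seed, and it pays at least $1-2\eta$ if the whole protocol pays at least $1-\eta$.

\section{Separations in approximate generation}\label{sec:approx}
\subsection{Lower bounds from a separable seed}\label{sec:lb}
The idea is as follows. Bob holds a parity constraint on two of $d$ variables, and Alice outputs a uniformly random assignment that satisfies it. With a small classical seed she can do so only if she has a good idea where the constraint lies. We let her bet on that knowledge, at odds that are never favorable with the quantum seed.

\subsubsection{The seed and the game}
Let $d$ be even and $\Delta=256$. By \cite{MSS18}, there is a $\Delta$-regular bipartite multigraph on $[d]$ whose adjacency matrix $\Gamma$ has second largest eigenvalue at most $2\sqrt{\Delta-1}<\Delta/8$. With $J$ the all-one matrix, we thus have
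\begin{equation}\label{eq:exp}
\Gamma\preceq\Delta I,\qquad\Gamma\preceq\frac\Delta dJ+\frac\Delta8I .
\end{equation}
A \emph{signed edge} $e$ is an edge $\{i,j\}$, counted with multiplicity, together with a sign $s\in\{\pm1\}$. There are $\Delta d$ of them. Put $\chi_e(z)=sz_iz_j$ for $z\in\mathbb R^d$, and $\ket{\phi_e}=(\ket i+s\ket j)/\sqrt2$. The seed is the separable state
\[
\sigma=\frac1{\Delta d}\sum_e\ket{\phi_e}\bra{\phi_e}\otimes\ket e\bra e ,
\]
with local dimensions $d$ and $256d$. Bob reads and plays $e$. Alice measures the POVM $E_x=2^{-d}xx^T$, for $x\in\{\pm1\}^d$, and plays $x$. The output is
\[
p(x,e)=\frac{1+\chi_e(x)}{2^d\Delta d}.
\]
Under $p$, the vector $x$ is uniform, and $\chi_e(x)=1$ with certainty.

We call $x$ and $e$ the \emph{regular} strategies. In addition both players have \emph{bets}. A bet of Alice is a vector $z\in\{0,\pm1\}^d$ with at most $d/8$ nonzero entries. A bet of Bob is a set $T\subseteq\{\pm1\}^d$ with $|T|\le2^d/8$. The raw payoffs $(v_1,v_2)$ are given by the following bimatrix.
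\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|r|c|c|}
\hline
 & regular $e$ & bet $T$\\\hline
regular $x$ & $(\chi_e(x)-1,\ 0)$ & $(0,\ 1_T(x)-\frac14)$\\\hline
bet $z$ & $(\chi_e(z)-\frac14,\ 0)$ & $(1,\ 1)$\\\hline
\end{tabular}
\end{center}
They lie in $[-2,1]$. For $\eta\in(0,1]$, let $G_\eta$ be the normalized game with
\[
u_i=\eta\,\frac{v_i+2}3+(1-\eta)\cdot1[\text{the opponent of Player $i$ plays a regular strategy}].
\]
Let $G'$ be obtained from $G_1$ by deleting Bob's bets.

\begin{Thm}\label{thm:lb}
The protocol above is an equilibrium of $G'$ and of $G_\eta$, and in $G_\eta$ it pays both players at least $1-\eta$. Consider any classical protocol with $D_A\le\frac18\exp(d/1024)$ and arbitrary $D_B$.
\begin{enumerate}
\item In $G'$, it does not $\epsilon$-simulate the quantum protocol for any $\epsilon<1/12$.
\item If it is an $\epsilon$-equilibrium of $G_\eta$, it pays both players at most $\eta+24\epsilon/\eta$.
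\end{enumerate}
\end{Thm}

The proof uses the following lemma. For $R\subseteq[d]$, let $x_R$ be the vector $x$ with the entries outside $R$ set to zero.

\begin{Lem}\label{lem:conc}
For every distribution $\nu$ on signed edges there is a set $R\subseteq[d]$ with $|R|\le d/8$ such that
\[
g(x)=\av_{e\leftarrow\nu}[\chi_e(x)-\chi_e(x_R)]
\]
is at most 1 on $\{\pm1\}^d$, and exceeds $1/4$ on at most an $\exp(-d/1024)$ fraction of $\{\pm1\}^d$.
\end{Lem}
\begin{proof}
Let $\mu_i$ be the probability under $\nu$ that $i$ is an endpoint of $e$, and let $R=\{i:\mu_i>16/d\}$. Since $\sum_i\mu_i=2$, we have $|R|\le d/8$. The function $g$ is the sum of $\nu(e)\chi_e(x)$ over the edges with an endpoint outside $R$, so $g\le1$.

Fix the entries of $x$ in $R$ and choose the others uniformly. Then $g$ has mean zero, as the graph has no loops. Flipping $x_i$ changes $g$ by at most $2\mu_i$, and $\sum_{i\notin R}(2\mu_i)^2\le128/d$. The bounded differences inequality \cite{BLM13} gives
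\[
\pr[g>1/4]\le\exp\Big(-\frac{2\,(1/4)^2}{128/d}\Big)=\exp(-d/1024).
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lb}}
We work with the raw payoffs. A raw gain is $3/\eta$ times the corresponding gain in $G_\eta$.

\medskip
\emph{The quantum protocol.} Both raw payoffs are 0. Bob's system is classical. Given $e$, a bet $T$ contains $x$ with probability at most $2|T|/2^d\le1/4$, and all his regular strategies earn 0. So he cannot gain.

For Alice, let $D_z$ be the diagonal matrix of a vector $z$. Summing over the two signs of each edge gives
\[
\sum_e\sigma_e=\frac Id,\qquad\sum_e\chi_e(z)\,\sigma_e=\frac{D_z\Gamma D_z}{\Delta d}.
\]
By \eqref{eq:exp}, a regular $x$ satisfies $D_x\Gamma D_x\preceq\Delta I$, and a bet $z$ satisfies
\[
D_z\Gamma D_z\preceq\frac\Delta dzz^T+\frac\Delta8D_z^2\preceq\frac\Delta4I .
\]
So all her payoff operators are negative semidefinite, and no POVM earns more than 0. Only regular strategies are played, so both payoffs in $G_\eta$ are at least $1-\eta$.

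\medskip
\emph{Classical protocols.} For each seed value $a$, apply Lemma~\ref{lem:conc} to $\nu_a$ conditioned on Bob's strategy being regular. If this event has probability zero, use any distribution. We obtain $R_a$ and $g_a$. By the bound on $D_A$, the set
\[
T=\{x:g_a(x)>1/4\text{ for some }a\}
\]
has at most $2^d/8$ elements. Moreover $g_a(x)\le\frac14+1_T(x)$ for all $a$ and $x$.

Let $\pi$ be the probability that both strategies are regular, and let $\pi_T$ be the probability that both are regular and $x\in T$. Let $\pi_1$ and $\pi_2$ be the probabilities that only Alice's, respectively only Bob's, strategy is regular.

Let Alice deviate by betting $x_{R_a}$ whenever she would have played a regular $x$. Against a bet she gains 1. Against a regular $e$ she gains $\frac34-(\chi_e(x)-\chi_e(x_{R_a}))$. The two strategies are independent given $a$. So, conditioned on $a$, on $x$ and on Bob being regular, this gain has mean $\frac34-g_a(x)$. Hence
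\begin{equation}\label{eq:gainA}
\text{Alice's raw gain}\ \ge\ \frac\pi2-\pi_T+\pi_1 .
\end{equation}

For the first part, suppose that the protocol $\epsilon$-simulates the quantum one in $G'$. Then $\pi\ge1-\epsilon$ and $\pi_T\le\frac18+\epsilon$. By \eqref{eq:gainA} we get $3\epsilon\ge\frac38-\frac32\epsilon$, that is, $\epsilon\ge1/12$.

For the second part, let Bob deviate by betting $T$ whenever he would have played a regular strategy. His raw gain is $\pi_T-\frac\pi4+\pi_2$. Adding this to \eqref{eq:gainA} gives
\[
\frac\pi4+\pi_1+\pi_2\le\frac{6\epsilon}\eta .
\]
So the probability that either player uses a regular strategy is at most $24\epsilon/\eta$. Each payoff is therefore at most $\eta+24\epsilon/\eta$. \hfill$\Box$

\subsection{Upper bounds for arbitrary seeds}
Fix $\epsilon\in(0,1)$ and a normalized game with at most $2^n$ strategies per player. Fix also an equilibrium protocol with output $p$, whose seed has local dimensions at most $d$. The seed may be entangled.

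\begin{Lem}\label{lem:net}
The protocol can be $\epsilon$-simulated with $D_A,D_B\le(1+12/\epsilon)^{2d}$.
\end{Lem}
\begin{proof}
Assume as before that the marginals are positive definite. Refine both POVMs into elements of rank one. Call the refined outcomes $\alpha$ and $\beta$, their joint law $P$, and the strategies they determine $x(\alpha)$ and $y(\beta)$.

If Alice's element is $\ket{\xi_\alpha}\bra{\xi_\alpha}$, let $\ket{w_\alpha}$ be $\sigma_A^{1/2}\ket{\xi_\alpha}$ scaled to unit length. The matrices $N_\beta=\sigma_A^{-1/2}\sigma_\beta\,\sigma_A^{-1/2}$ form a POVM, and $P(\beta\mid\alpha)=\bra{w_\alpha}N_\beta\ket{w_\alpha}$. So the total variation distance between $P(\cdot\mid\alpha)$ and $P(\cdot\mid\tilde\alpha)$ is at most $\|w_\alpha-w_{\tilde\alpha}\|$.

Let $\delta=\epsilon/3$. By the usual volume bound, the unit sphere can be partitioned into at most $(1+4/\delta)^{2d}$ cells of diameter at most $\delta$. Let $a$ be the cell of $w_\alpha$, and define $b$ from $\beta$ symmetrically. The classical seed is $(a,b)$. Alice draws a fresh $\alpha'$ from the law of $\alpha$ given $a$, and plays $x(\alpha')$. Bob draws $\beta'$ likewise and plays $y(\beta')$.

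The pair $(\alpha',\beta)$ has law $P(\alpha')P(\beta\mid a(\alpha'))$, which is within $\delta$ of $P$. Symmetrically, the law of $(\alpha,\beta')$ is within $\delta$ of $P$. Alice's resampling cannot increase distances, so the law of $(\alpha',\beta')$ is within $\delta$ of that of $(\alpha',\beta)$. The output is thus within $2\delta$ of $p$.

A deviation of Alice is a randomized map $f$ of $a$. It earns
\[
\av\,u_1(f(a),y(\beta'))\le\av\,u_1(f(a),y(\beta))+\delta\le u_1(p)+\delta ,
\]
because measuring $\alpha$ and playing $f(a(\alpha))$ is a deviation in the quantum protocol. So she gains at most $3\delta=\epsilon$. The same holds for Bob.
\end{proof}

\begin{Lem}\label{lem:sample}
The protocol can be $\epsilon$-matched with $D_A,D_B\le\lceil400\,d^2n/\epsilon^2\rceil$.
\end{Lem}
\begin{proof}
Let $p_1,p_2$ be the marginals of $p$, and on their supports put $\varphi(x,y)=p(x,y)/(p_1(x)p_2(y))$. The matrix with entries $p(x,y)/\sqrt{p_1(x)p_2(y)}$ has operator norm at most 1, by the Cauchy--Schwarz inequality. Its rank is at most $d^2$, since $p(x,y)=\tr(E_x\sigma_y)$. Its squared Frobenius norm is therefore
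\[
\av_{p_1\times p_2}[\varphi^2]\le d^2 .
\]

Let $K=\lceil400d^2n/\epsilon^2\rceil$. Draw $x_1,\dots,x_K$ from $p_1$ and $y_1,\dots,y_K$ from $p_2$, all independently. For $f:S_1\times S_2\to[0,1]$ put
\[
\hat f=\frac1{K^2}\sum_{a,b}\varphi(x_a,y_b)f(x_a,y_b).
\]
Its mean is $\av_pf$. Each summand has second moment at most $d^2$ and is uncorrelated with all but at most $2K$ summands. So the variance of $\hat f$ is at most $2d^2/K$. Next put
\[
R_1=\frac1K\sum_a\ \max_{x\in S_1}\ \frac1K\sum_b\varphi(x_a,y_b)\big(u_1(x,y_b)-u_1(x_a,y_b)\big)\ \ge0,
\]
and define $R_2$ symmetrically. Given $x_a$, each inner average has nonpositive mean, because $p$ is a correlated equilibrium. For $N$ functions $f_k$ and independent identically distributed $y_b$, symmetrization and the maximal inequality for Rademacher sums \cite{BLM13} give
\[
\av\max_k\sum_b(f_k(y_b)-\av f_k)\le2\sqrt{2\ln N}\ \av\max_k\Big(\sum_bf_k(y_b)^2\Big)^{1/2}.
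\]
Here $|f_k(y)|\le\varphi(x_a,y)$ and $\ln N\le n$. With Jensen's inequality we get $\av R_i\le2d\sqrt{2n/K}$. It follows that
\[
|\hat1-1|+|\hat u_1-u_1(p)|+|\hat u_2-u_2(p)|+R_1+R_2
\]
has mean at most $7d\sqrt{2n/K}\le\epsilon/2$. Fix a sample for which it is at most $\epsilon/2$.

Let the seed be $(a,b)\in[K]^2$ with probability $\varphi(x_a,y_b)/(K^2\hat1)$, and let the players play $x_a$ and $y_b$. Since $\hat1\ge1/2$, Player $i$ gains at most $R_i/\hat1\le\epsilon$ by deviating. Her payoff is $\hat u_i/\hat1\le1$. It differs from $\hat u_i$ by at most $|\hat1-1|$, and hence from $u_i(p)$ by at most $\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
For the upper bounds take $d=2^q$. Lemma~\ref{lem:net} gives an $\epsilon$-simulation with a seed of size $O(2^q)$, and an $\epsilon$-simulation is also an $\epsilon$-matching. Lemma~\ref{lem:sample} gives an $\epsilon$-matching with a seed of size $2q+\log_2n+O(1)=O(\log n)$.

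For the lower bounds we use Theorem~\ref{thm:lb}. Its seed has at most $q$ qubits per player when $d\le2^{q-8}$. For large $d$, a classical seed with $D_A>\frac18\exp(d/1024)$ has size $\Omega(d)$.

For simulation, take $d=2^{q-8}$ and the game $G'$. It has at most $\max\{3^d,2^q\}\le2^n$ strategies per player. The first part of Theorem~\ref{thm:lb} gives the bound $\Omega(2^q)$.

For matching, let $d$ be the largest even number not exceeding $\min\{2^{q-8},\log_2n-1\}$, and take the game $G_{1/4}$. It has at most $\max\{3^d,2^{2^d}+256d\}\le2^n$ strategies per player. The quantum protocol pays at least $3/4$. A classical $\epsilon$-equilibrium with $D_A\le\frac18\exp(d/1024)$ pays at most $\frac14+96\epsilon$, which is less than $\frac34-\epsilon$ for $\epsilon\le1/200$. This gives the bound $\Omega(\min\{2^q,\log n\})$. \hfill$\Box$

\section{Concluding remarks and open problems}\label{sec:open}
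With obedient players, a large saving in seed size requires entanglement. With selfish players, separable seeds already attain the worst case in each setting studied here, exactly in Theorem~\ref{thm:circle} and up to constant factors in Theorem~\ref{thm:approx}. Several questions remain.
\begin{enumerate}
\item {\bf (A fixed seed with small error)} By Lemma~\ref{lem:net}, a fixed state can be $\epsilon$-simulated with $O(\log(1/\epsilon))$ bits. Which property of the state determines the best leading constant?
\item {\bf (Payoffs with larger seeds)} The upper bound for $\epsilon$-matching is $O(\min\{n,2^q,q+\log n\})$ for all $q$. We have shown it to be tight for $q\le\log_2n$. Is it tight in the remaining range?
\item {\bf (Perturbed games)} In our protocols a player is indifferent among several measurements, as she is among several strategies in a mixed Nash equilibrium. Does a separation of 1 versus $n-O(1)$ hold on an open set of games?
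\item {\bf (A rank for untrusted players)} Can $\rcorr(p,G)$ and $\qcorr(p,G)$ be described by useful factorization ranks that take the game into account? What is the complexity of computing them?
\end{enumerate}

\end{document}
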